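\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.15in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\vd}{\vec d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}

\begin{document}
\title{A Majorization Form of the CAT(0) Inequality for Positive Definite Matrices and Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every geodesic triangle of positive definite matrices, in the affine-invariant geometry, has a comparison triangle of symmetric matrices with the same vector-valued side lengths whose chords majorize the original chords. One flat triangle thus serves for all unitarily invariant norms and all convex spectral functions. The theorem holds in every simply connected symmetric space of nonpositive curvature. We use it to refine the matrix rearrangement inequality and extend it to Euclidean Jordan algebras, and to show that, for $1\le q<\infty$, geodesic triangles for the affine-invariant Schatten-$q$ distance are thinner than triangles in $L_q$ with the same side lengths.
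\end{abstract}

\section{Introduction}

The rearrangement inequality of Hardy, Littlewood and P\'olya \cite{HLP} bounds the inner product of two vectors by sorting their entries in equal and in opposite orders. Yue gave the following version for the cone $\PP_n$ of real positive definite matrices. Here $\lambda(\cdot)$ lists the eigenvalues in descending order.

\begin{thm}[Yue {\cite[Theorem 3]{Yue}}]\label{thm:yue}
Suppose that $f:\RR_{++}\to\RR$ is differentiable and $sf'(s)$ is nondecreasing. All $A,B\in\PP_n$ satisfy
\[
\sum_{i=1}^n f\big(\lambda_i(A)\lambda_{n-i+1}(B)\big)\le \Tr f\big(B^{1/2}AB^{1/2}\big)\le\sum_{i=1}^n f\big(\lambda_i(A)\lambda_i(B)\big).
\]
\end{thm}

The hypothesis says that $f\circ\exp$ is convex. Theorem~\ref{thm:yue} therefore expresses the classical majorization bounds for $\log\lambda(AB)$ \cite[Section III.4]{BhatiaMA}, which have the same form as those for a sum of symmetric matrices. The analogy is explained by the solution of a conjecture of Thompson. We write $\Sym_n$ for the space of real symmetric matrices.

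\begin{thm}[Klyachko \cite{Kly}; Alekseev, Meinrenken and Woodward \cite{AMW} in the real case]\label{thm:kly}
For any $A,B\in\PP_n$, there exist $X,Y\in\Sym_n$ with
\[
\lambda(X)=\log\lambda(A),\qquad \lambda(Y)=\log\lambda(B),\qquad \lambda(X+Y)=\log\lambda(AB).
\]
\end{thm}

Both theorems are about triangles. The affine-invariant metric on $\PP_n$ has the geodesics and the vector-valued distance
\[
P\#_tQ=P^{1/2}\big(P^{-1/2}QP^{-1/2}\big)^tP^{1/2},\qquad \vd(P,Q)=\log\lambda(P^{-1}Q).
\]
The distances $d_q(P,Q)=\|\vd(P,Q)\|_q$ and the log-determinant divergences considered in \cite{Yue} are functions of $\vd$. Theorem~\ref{thm:kly} says that the triangle $I,A,B^{-1}$ has the same three vector-valued side lengths as a triangle in the flat space $\Sym_n$. Kapovich, Leeb and Millson \cite{KLM} and Evens and Lu \cite{EL} extended this to symmetric spaces of noncompact type.

These results concern side lengths only. For the single distance $d_2$, there is information about all chords: $(\PP_n,d_2)$ is a CAT(0) space, so each chord of a geodesic triangle is at most as long as the corresponding chord of the Euclidean triangle with the same side lengths \cite[Chapter II.10]{BH}. For other norms, the available comparison results are the convexity of the distance and the exponential metric increasing property \cite{BhatiaEMI,LL,Par}. Neither produces a flat triangle with the same sides and longer chords.

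We prove that the CAT(0) inequality holds for the vector-valued distance itself, with majorization $\prec$ in place of $\le$. Let $\Sigma$ be the simplex of probability vectors $w=(w_A,w_B,w_C)$, with vertices $e_A,e_B,e_C$.

\begin{thm}\label{thm:main}
For any $A,B,C\in\PP_n$, there exist $\hat A,\hat B,\hat C\in\Sym_n$ and a continuous map $F:\Sigma\to\PP_n$ with the following properties. Here $L(w)=w_A\hat A+w_B\hat B+w_C\hat C$, and $(P,Q,S)$ is any ordering of $(A,B,C)$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\vd(P,Q)=\lambda(\hat Q-\hat P)$.
\item $F((1-t)e_P+te_Q)=P\#_tQ$ for $t\in[0,1]$, and
\[
\vd\big(F(w),F(w')\big)\prec\lambda\big(L(w')-L(w)\big)\qquad\text{for all }w,w'\in\Sigma.
\]
\item $\lambda\big((1-t)\hat Q+t\hat S-\hat P\big)\prec\vd(P,Q\#_tS)$ for all $t\in\RR\setminus(0,1)$.
\end{enumerate}
\end{thm}

Part (a) is Theorem~\ref{thm:kly}, of which we obtain a new proof. Parts (b) and (c) are, to our knowledge, new for $n\ge3$. By (b), the flat triangle maps onto a surface spanning the curved one, and this map is nonexpansive for every unitarily invariant norm at once. By (c), the comparison reverses when a side is prolonged. The same statement holds in every simply connected symmetric space of nonpositive curvature (Theorem~\ref{thm:general}).

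In terms of products, Theorem~\ref{thm:main} says that the matrices in Theorem~\ref{thm:kly} can be chosen so that
\begin{equation}\label{eq:sandwich}
\begin{aligned}
\log\lambda(A^sB^t)&\prec\lambda(sX+tY)&&\text{for all }s,t\in[0,1],\\
\log\lambda(A^sB^t)&\succ\lambda(sX+tY)&&\text{for all }s,t\ge1;
\end{aligned}
\end{equation}
see Corollary~\ref{cor:jordan}. The first line refines the upper bound in Theorem~\ref{thm:yue}. It also complements the inequality $\lambda(s\log A+t\log B)\prec\log\lambda(A^sB^t)$, which follows from Araki's theorem \cite{Ara}.

Unlike in the Euclidean plane, the sides do not determine the comparison triangle, and the choice matters. Take
\[
X=\Diag(1,0,-1),\qquad Y=\Diag(0,-1,1),\qquad Y'=\Diag(-1,1,0),
\]
with $A=e^X$ and $B=e^Y$. The pair $(X,Y')$ satisfies the conclusion of Theorem~\ref{thm:kly}. However, $\log\lambda(AB^{1/2})=(1,-\frac12,-\frac12)$ is not majorized by $\lambda(X+\frac12Y')=(\frac12,\frac12,-1)$.

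We select the flat triangle by means of a harmonic map from the upper half-plane that takes the values $A,B,C$ on three boundary intervals. After rescaling, its normal derivative along the real axis has the spectra of a linear pencil of symmetric matrices, and this pencil defines $\hat A,\hat B,\hat C$. The inequalities then follow from the maximum principle. Three earlier ideas are related. Alekseev and Malkin \cite{AM} linked sums and products of matrices through flat connections on a punctured sphere. Deroin and Tholozan \cite{DT} obtained Lipschitz comparisons, for a scalar metric, between harmonic maps with the same Hopf differential. Finally, the holomorphic frame in Lemma~\ref{lem:frame} is a variant of the one supplied by Donaldson's boundary value theorem \cite{Don}.

Section~\ref{sec:aux} contains the tools, and Section~\ref{sec:main} proves the comparison theorem. Section~\ref{sec:jordan} treats Euclidean Jordan algebras and answers the question raised at the end of \cite{Yue}. Section~\ref{sec:dq} reduces a class of three-point inequalities for $d_q$ to the case $n=1$.

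\subsection{Notation}
For $x,y\in\RR^n$, the relation $x\prec y$ means that $x$ is a convex combination of permutations of $y$. The open unit disc and the open upper half-plane in $\CC$ are $\DD$ and $\HH$. We write $z=x+iy$, and $u_x,u_y$ for the partial derivatives of a map $u$. Tangent vectors to $\CC$ are identified with complex numbers, so that $du(\zeta)=(\re\zeta)u_x+(\im\zeta)u_y$.

\section{Auxiliary Results}\label{sec:aux}

Throughout, $M$ is a simply connected Riemannian symmetric space of nonpositive sectional curvature, possibly with a Euclidean factor. Fix $o\in M$ and put $V=T_oM$. Let $K\subseteq SO(V)$ be the holonomy group, with Lie algebra $\mathfrak k$. We use the following standard facts \cite{Hel}. The group $K$ is compact and connected. The curvature tensor $R$ is parallel, and the operators $R(X,Y)$ span $\mathfrak k$. Each $\exp_P$ is a diffeomorphism, and the point reflection $\exp_PX\mapsto\exp_P(-X)$ is an isometry. Our sign convention is $\langle R(X,Y)Y,X\rangle\le0$.

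Parallel transport to $o$ assigns to each tangent vector $X$ of $M$ a $K$-orbit $[X]$ in $V$. In this way, every $K$-invariant function $\phi$ on $V$ becomes a function on $TM$. We set
\[
P\#_tQ=\exp_P\big(t\exp_P^{-1}Q\big),\qquad \vd(P,Q)=\big[\exp_P^{-1}Q\big],\qquad d_\phi(P,Q)=\phi\big(\exp_P^{-1}Q\big).
\]
Note that $\vd(Q,P)=-\vd(P,Q)$.

For $X,Y\in V$, we write $[X]\prec[Y]$ if $X\in\conv(KY)$. This implies $\phi(X)\le\phi(Y)$ for every invariant convex $\phi$. A \emph{gauge} is an invariant, convex and positively homogeneous function $\rho:V\to\RR$. A gauge is Lipschitz, but it need not be even or nonnegative. The support function of $\conv(KX)$ at $W$ is
\[
\rho_W(X)=\max_{k\in K}\langle W,kX\rangle,
\]
which is a gauge in $X$. Hence $[X]\prec[Y]$ if and only if $\rho(X)\le\rho(Y)$ for all gauges $\rho$. If $[X]\prec[Y]\prec[X]$, then $|X|=|Y|$, and strict convexity of Euclidean balls gives $[X]=[Y]$.

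For $M=\PP_n$ and $o=I$, we have $V=\Sym_n$, and $K$ consists of the conjugations by $SO(n)$. Identifying $[X]$ with $\lambda(X)$ recovers the notions $\#_t$, $\vd$ and $\prec$ of the introduction.

A map $u$ from a planar domain to $M$ is \emph{harmonic} if $\nabla_xu_x+\nabla_yu_y=0$. This condition is conformally invariant. We need three known results.

\begin{prop}\label{prop:known}
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Hamilton \cite{Ham})} Every smooth map from $\partial\DD$ into a closed geodesic ball of $M$ extends to a harmonic map into that ball which is smooth on $\overline\DD$.
\item \textup{(Cheng \cite{Che})} If a harmonic map $u$ sends the disc with center $z$ and radius $r$ into a ball of $M$ of radius $r'$, then $|du(z)|\le c_0r'/r$, where $c_0$ is an absolute constant.
\item \textup{(Maximum principle \cite[Section 3.6]{Ran})} A subharmonic function on $\HH$ is nonpositive if it is bounded above and its upper limit is nonpositive at all but finitely many real points.
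\end{enumerate}
\end{prop}

The first lemma is the form in which nonpositive curvature enters the proof.

\begin{lem}\label{lem:curv}
If $\phi:V\to\RR$ is smooth, invariant and convex, then $\langle\nabla\phi(J),R(J,T)T\rangle\le0$ for all $J,T\in V$.
\end{lem}

\begin{proof}
Invariance gives $\langle R(S,T)X,\nabla\phi(X)\rangle=0$ for all $S,T,X$. By the pair symmetry of $R$, this means that $R(X,\nabla\phi(X))=0$ for all $X$. Put $G=\nabla\phi(J)$ and $\mathcal H=\nabla^2\phi(J)$. The identity at $X=J$, and its derivative in the direction $T$, read
\[
R(J,G)=0,\qquad R(T,G)=R(\mathcal HT,J).
\]
The first equation and the Bianchi identity give $R(T,G)J=R(T,J)G$. The operator $\mathcal R=-R(\,\cdot\,,J)J$ is symmetric and positive semidefinite, and
\[
\langle\mathcal R\mathcal HT,S\rangle=-\langle R(T,G)J,S\rangle=-\langle R(T,J)G,S\rangle=-\langle R(S,G)J,T\rangle=\langle\mathcal R\mathcal HS,T\rangle.
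\]
Thus $\mathcal R\mathcal H$ is symmetric. Its two positive semidefinite factors therefore commute, so $\mathcal R\mathcal H$ is positive semidefinite. Finally,
\[
\langle G,R(J,T)T\rangle=\langle R(T,J)G,T\rangle=-\langle\mathcal R\mathcal HT,T\rangle\le0.\qedhere
\]
\end{proof}

A vector field $J$ along a map $u$ of one or two real variables is a \emph{Jacobi field} if
\[
\sum_k\big(\nabla_k\nabla_kJ+R(J,\partial_ku)\partial_ku\big)=0.
\]
The variation field of a family of geodesics, or of harmonic maps, is a Jacobi field.

\begin{lem}\label{lem:jacobi}
Let $\phi$ be invariant and convex, and let $J$ be a Jacobi field. Then $\phi(J)$ is convex in the case of one variable and subharmonic in the case of two.
\end{lem}

\begin{proof}
Suppose first that $\phi$ is smooth. Computing in a parallel frame along each coordinate line, we obtain
\[
\sum_k\partial_k^2\,\phi(J)=\sum_k\langle\nabla^2\phi(J)\nabla_kJ,\nabla_kJ\rangle-\sum_k\langle\nabla\phi(J),R(J,\partial_ku)\partial_ku\rangle,
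\]
which is nonnegative by Lemma~\ref{lem:curv}. In general, convolution with radial mollifiers approximates $\phi$ locally uniformly by smooth invariant convex functions.
\end{proof}

The next lemma is essentially known \cite{BhatiaEMI,LL,Par}. We derive it from Lemma~\ref{lem:jacobi} in the generality that we need.

\begin{lem}\label{lem:dist}
Let $\rho$ be a gauge and $\phi$ an invariant convex function.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every smooth path $c:[0,1]\to M$ satisfies $d_\rho(c(0),c(1))\le\int_0^1\rho(\dot c)$.
\item The function $d_\phi$ is geodesically convex on $M\times M$.
\item If $u$ and $\tilde u$ are harmonic maps, then $d_\phi(\tilde u,u)$ is subharmonic.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $c(\tau)=\exp_PX(\tau)$ with $P=c(0)$. The Jacobi field $J(r)=\partial_\tau\exp_P(rX(\tau))$ satisfies $J(0)=0$, $\nabla_rJ(0)=\dot X$ and $J(1)=\dot c$. Convexity of $\rho(J)$ gives $\rho(\dot X)\le\rho(\dot c)$. By sublinearity, $\rho(X(1))\le\int\rho(\dot X)\le\int\rho(\dot c)$.

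(ii) Let $c_0,c_1$ be geodesics on $[0,1]$, and let $X_t\in V$ represent $\vd(c_0(t),c_1(t))$. Consider
\[
c(t,\tau)=\big(c_0(0)\#_\tau c_1(0)\big)\,\#_t\,\big(c_0(1)\#_\tau c_1(1)\big).
\]
For fixed $\tau$, the field $\partial_\tau c$ is a Jacobi field in $t$, so $\rho(\partial_\tau c)\le(1-t)\rho(X_0)+t\rho(X_1)$. By (i), we get $\rho(X_t)\le(1-t)\rho(X_0)+t\rho(X_1)$. Applying this to all $\rho_W$ shows that
\[
X_t\in(1-t)\conv(KX_0)+t\conv(KX_1).
\]
Hence $\phi(X_t)\le(1-t)\phi(X_0)+t\phi(X_1)$.

(iii) If $\phi$ is smooth, then $d_\phi$ is smooth and convex. Its composition with the harmonic map $(\tilde u,u)$ is subharmonic by the chain rule. The general case follows by mollifying $\phi$.
\end{proof}

The last lemma replaces a harmonic map into $M$ by a harmonic function into $V$ that has the same derivatives along the boundary, up to the action of $K$.

\begin{lem}\label{lem:frame}
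Let $u:\overline\DD\to M$ be smooth and harmonic. There is a function $h\in C^1(\overline\DD,V)$, harmonic in $\DD$, such that $[dh(\zeta)]=[du(\zeta)]$ for every tangent vector $\zeta\in\CC$ at every point of $\partial\DD$.
\end{lem}

\begin{proof}
Trivialize $u^*TM$ by parallel transport from $o$ to $u(0)$ and then along the radii of $\DD$. The connection becomes $d+a$, where $a$ is a smooth $\mathfrak k$-valued form. The derivative $du$ becomes a $V$-valued form $\theta$ with $[\theta(\zeta)]=[du(\zeta)]$. Put $V_\CC=V\otimes\CC$ and $\alpha=a(\partial_{\bar z})\in\mathfrak k\otimes\CC$. Harmonicity of $u$ says that $\psi=\theta(\partial_z)$ is a solution $s$ of
\begin{equation}\label{eq:dbar}
\partial_{\bar z}s+\alpha s=0.
\end{equation}

Let $\mathcal W$ be the real Banach space of those $s\in W^{1,4}(\DD,V_\CC)$ whose boundary values lie in $V$. The operator $\partial_{\bar z}:\mathcal W\to L^4(\DD,V_\CC)$ is onto, and its kernel consists of the constants in $V$. This is the classical Schwarz problem; see \cite[Appendix C]{MS}. Multiplication by $\alpha$ is a compact perturbation and does not change the index. Hence the space $\mathcal N\subseteq\mathcal W$ of solutions of \eqref{eq:dbar} satisfies $\dim\mathcal N\ge\dim V$. Its elements are continuous on $\overline\DD$ and smooth in $\DD$.

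Let $p$ be a real $K$-invariant polynomial on $V$, extended to $V_\CC$, and let $s\in\mathcal N$. Invariance gives $\partial_{\bar z}\,p(s)=-dp(s)(\alpha s)=0$. Thus $p(s)$ is holomorphic and real on $\partial\DD$, so it is constant. Invariant polynomials separate the orbits of a compact group, and therefore
\begin{equation}\label{eq:orbit}
[s(z)]=[s(1)]\qquad\text{for all }z\in\partial\DD.
\end{equation}
In particular, if $s(1)=0$, then $s$ vanishes on $\partial\DD$. For such $s$ and $\tau>0$, integration by parts gives the Carleman estimate
\[
\tau\int_\DD|s|^2e^{\tau|z|^2}\le\int_\DD|\partial_{\bar z}s|^2e^{\tau|z|^2}\le\sup\|\alpha\|^2\int_\DD|s|^2e^{\tau|z|^2}.
\]
Taking $\tau$ large forces $s=0$. So the map $s\mapsto s(1)$ from $\mathcal N$ to $V$ is injective, and by the dimension bound it is bijective.

For $X\in V$, let $z\mapsto E(z)X$ be the element of $\mathcal N$ with value $X$ at $1$. By \eqref{eq:orbit}, when $z\in\partial\DD$ the linear map $E(z):V\to V$ maps each $K$-orbit into itself. It is therefore orthogonal, and $E(z)^\top=E(z)^{-1}$ also preserves each orbit.

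Extend the inner product complex bilinearly, and define $\Phi:\overline\DD\to V_\CC$ by $\langle\Phi,X\rangle=\langle\psi,EX\rangle$ for $X\in V$. Since $\alpha$ is skew-symmetric and both $\psi$ and $EX$ solve \eqref{eq:dbar}, the function $\Phi$ is holomorphic in $\DD$. It is continuous on $\overline\DD$. The function $h(z)=2\re\int_0^z\Phi$ is harmonic, and on $\partial\DD$ it satisfies
\[
dh(\zeta)=2\re(\zeta\Phi)=E^\top\,2\re(\zeta\psi)=E^\top\theta(\zeta).\qedhere
\]
\end{proof}

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:main} is the case $M=\PP_n$ of the following theorem. For spaces of noncompact type, part (a) alone is known from \cite{KLM,EL}.

\begin{thm}\label{thm:general}
Let $M$ be a simply connected symmetric space of nonpositive curvature, and let $A,B,C\in M$. There exist $\hat A,\hat B,\hat C\in V$ and a continuous map $F:\Sigma\to M$ with the following properties. Here $L(w)=w_A\hat A+w_B\hat B+w_C\hat C$, and $(P,Q,S)$ is any ordering of $(A,B,C)$.
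\begin{enumerate}[label=\textup{(\alph*)}]
\item $\vd(P,Q)=[\hat Q-\hat P]$.
\item $F((1-t)e_P+te_Q)=P\#_tQ$ for $t\in[0,1]$, and
\[
\vd\big(F(w),F(w')\big)\prec[L(w')-L(w)]\qquad\text{for all }w,w'\in\Sigma.
\]
\item $[(1-t)\hat Q+t\hat S-\hat P]\prec\vd(P,Q\#_tS)$ for all $t\in\RR\setminus(0,1)$.
\end{enumerate}
\end{thm}

To construct the flat triangle, divide the real axis into
\[
\Gamma_B=(-\infty,0),\qquad\Gamma_A=(0,1),\qquad\Gamma_C=(1,\infty).
\]
The harmonic measures of these intervals in $\HH$ are
\[
\omega_B=\tfrac1\pi\arg z,\qquad\omega_C=1-\tfrac1\pi\arg(z-1),\qquad\omega_A=1-\omega_B-\omega_C.
\]
The numbers $\pi\omega_B,\pi\omega_C,\pi\omega_A$ are the angles of the plane triangle with vertices $0,1,z$. Hence $\omega=(\omega_A,\omega_B,\omega_C)$ is a diffeomorphism from $\HH$ onto the relative interior of $\Sigma$. At real points $x\ne0,1$, we have
\begin{equation}\label{eq:normal}
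\partial_y\omega_B=\frac1{\pi x},\qquad\partial_y\omega_C=\frac1{\pi(1-x)},\qquad\partial_y\omega_A=-\frac1{\pi x(1-x)}.
\end{equation}

\begin{prop}\label{prop:map}
There exist $\hat A,\hat B,\hat C\in V$ and a bounded harmonic map $u:\HH\to M$, smooth up to $\RR\setminus\{0,1\}$, such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $u=P$ on $\Gamma_P$ for $P=A,B,C$;
\item $|du(z)|\le c/\min\{|z|,|z-1|\}$ for some constant $c$;
\item the function $h=L\circ\omega$ satisfies $[u_y(x)]=[h_y(x)]$ for all real $x\neq0,1$.
\end{enumerate}
\end{prop}

\begin{proof}
Identify $\HH\cup\RR\cup\{\infty\}$ with $\overline\DD$ by a M\"obius map. For $0<\delta<\frac14$, let
\[
N_\delta=[-\delta,\delta]\cup[1-\delta,1+\delta]\cup\{x\in\RR:|x|\ge1/\delta\}\cup\{\infty\}.
\]
This set consists of three arcs of the boundary circle. Choose a smooth boundary map that equals $P$ on $\Gamma_P\setminus N_\delta$ and, on each arc of $N_\delta$, runs monotonically along the appropriate side of the geodesic triangle. By Proposition~\ref{prop:known}(i), it has a smooth harmonic extension $u_\delta$ with values in a ball independent of $\delta$.

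The map $u_\delta$ extends across $\Gamma_P\setminus N_\delta$ by combining complex conjugation with the point reflection at $P$. In normal coordinates at $P$, this is odd reflection. The extension is therefore $C^1$ and harmonic on both sides of the axis, and by elliptic regularity it is a smooth harmonic map. Its values lie in a fixed bounded set.

The open disc with center $z$ and radius $\dist(z,N_\delta)$ meets at most one of the intervals $\Gamma_P$. Proposition~\ref{prop:known}(ii) thus gives
\[
|du_\delta(z)|\le c/\dist(z,N_\delta),
\]
with $c$ independent of $\delta$. Interior elliptic estimates now bound all higher derivatives locally. Along a sequence $\delta\to0$, the maps $u_\delta$ converge with all derivatives on compact subsets of $(\HH\cup\RR)\setminus\{0,1\}$. The limit $u$ is bounded and harmonic, and it satisfies (i) and (ii).

Let $h_\delta$ be the function that Lemma~\ref{lem:frame} associates with $u_\delta$, normalized by $h_\delta(\frac12)=0$. The boundary curves of $h_\delta$ and $u_\delta$ have the same speed. Consequently, $h_\delta$ is constant on each interval $\Gamma_P\setminus N_\delta$, and $|h_\delta|$ is bounded by the perimeter of the triangle. Along a subsequence, the three constants converge to limits $\hat A,\hat B,\hat C$.

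By the Poisson formula and dominated convergence, $h_\delta\to h=L\circ\omega$ in $\HH$. Schwarz reflection gives $\partial_yh_\delta(x)\to h_y(x)$ for real $x\ne0,1$. Passing to the limit in $[\partial_yu_\delta(x)]=[\partial_yh_\delta(x)]$ proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $u,\hat A,\hat B,\hat C$ from Proposition~\ref{prop:map}, and define $F=u\circ\omega^{-1}$ on the interior of $\Sigma$.

The M\"obius map $z\mapsto1/(1-z)$ preserves $\HH$ and permutes the three intervals cyclically. Composing $u$ and $h$ with it preserves (i)--(iii) for the cyclically relabeled vertices, possibly with another constant $c$. Hence every statement derived below remains true, for the same map $F$ and the same flat triangle, after a cyclic permutation of $A,B,C$.

Put $\gamma(t)=B\#_tC$ and $\hat\gamma(t)=(1-t)\hat B+t\hat C$. By \eqref{eq:normal}, property (iii) takes the form
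\begin{equation}\label{eq:pencil}
[u_y(x)]=\left[\frac{\hat\gamma(x)-\hat A}{\pi x(1-x)}\right]\qquad\text{for }x\in\RR\setminus\{0,1\}.
\end{equation}
In what follows, $\rho$ is an arbitrary gauge.

\medskip\noindent\emph{Step 1: boundary values of $F$.}
For $t\in\RR$, let $\tilde u=\gamma(\omega_C+t\omega_A)$. This map is bounded, and it is harmonic because it is a geodesic composed with a harmonic function. It equals $\gamma(t)$ on $\Gamma_A$ and agrees with $u$ on $\Gamma_B\cup\Gamma_C$. Lemma~\ref{lem:dist}(iii) and the maximum principle give
\begin{equation}\label{eq:barrier}
d_\rho(\tilde u,u)\le\omega_A\,d_\rho(\gamma(t),A)\qquad\text{in }\HH.
\end{equation}
Take $t=0$, and let $\rho$ be the Euclidean norm. Then \eqref{eq:barrier} bounds the Riemannian distance from $F(w)$ to $\gamma(w_C)$ by a constant times $w_A$. So $F(w)\to\gamma(s)$ as $w\to(0,1-s,s)$, for every $s\in[0,1]$. By cyclic symmetry, $F$ extends continuously to $\Sigma$ with the boundary values stated in (b).

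\medskip\noindent\emph{Step 2: proof of (c).}
Let $t<0$ or $t>1$. We examine \eqref{eq:barrier} near the real point $z=t$, which lies in $\Gamma_B\cup\Gamma_C$. There $u(t)=\tilde u(t)$ and $\omega_A(t)=0$. By \eqref{eq:normal},
\[
\partial_y(\omega_C+t\omega_A)(t)=0,\qquad\partial_y\omega_A(t)=\frac1{\pi t(t-1)}>0.
\]
In particular, $\tilde u_y(t)=0$, so the left side of \eqref{eq:barrier} at $t+iy$ equals $y\rho(u_y(t))+O(y^2)$. Dividing by $y$ and letting $y\downarrow0$, we get
\[
\rho(u_y(t))\le\frac{d_\rho(\gamma(t),A)}{\pi t(t-1)}.
\]
By \eqref{eq:pencil}, this says that $\rho(\hat A-\hat\gamma(t))\le d_\rho(\gamma(t),A)$. As $\rho$ is arbitrary, $[\hat A-\hat\gamma(t)]\prec\vd(\gamma(t),A)$. Changing signs gives
\[
[\hat\gamma(t)-\hat A]\prec\vd(A,\gamma(t)).
\]
The cases $t=0,1$ follow by continuity. The other orderings of the vertices follow from cyclic symmetry and the identity $Q\#_tS=S\#_{1-t}Q$.

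\medskip\noindent\emph{Step 3: a bound on the derivative of $F$.}
Now let $0<t<1$, and define on $\HH$
\[
\zeta(z)=\frac{z(z-1)}{z-t}=z+t-1-\frac{t(1-t)}{z-t},\qquad\kappa(z)=\frac{y}{\pi|z-t|^2},\qquad J=du(\zeta).
\]
The function $\kappa$ is positive and harmonic, and $\im\zeta=y+\pi t(1-t)\kappa$.

The function $\zeta$ is holomorphic and has no zeros in $\HH$. In the local holomorphic coordinate $\xi+i\eta=\int dz/\zeta$, we have $J=u_\xi$. Translations in $\xi$ preserve harmonicity, so $J$ is a Jacobi field in this coordinate. By Lemma~\ref{lem:jacobi}, the function $\rho(J)$ is subharmonic on $\HH$.

We check its boundary behavior.
\begin{itemize}
\item On $\RR\setminus\{0,t,1\}$, the function $\zeta$ is real and $u_x=0$. Hence $J=0$ there.
\item Property (ii) gives $|J|\le c\max\{|z|,|z-1|\}/|z-t|$. Hence $J$ is bounded outside any neighborhood of $t$.
\item Near $t$, the map $u$ is smooth, so $|u_x|=O(y)$ and $\rho(u_y(z))=\rho(u_y(t))+O(|z-t|)$. Also $|\zeta|=O(|z-t|^{-1})$ and $\im\zeta>0$. Using \eqref{eq:pencil}, we find
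\[
\rho(J)=(\im\zeta)\,\rho(u_y(t))+O(1)=\kappa\,\rho\big(\hat\gamma(t)-\hat A\big)+O(1).
\]
\end{itemize}
Thus $\rho(J)-\kappa\,\rho(\hat\gamma(t)-\hat A)$ is bounded and subharmonic on $\HH$, and it vanishes on $\RR\setminus\{0,t,1\}$. The maximum principle yields
\begin{equation}\label{eq:key}
\rho(du(\zeta))\le\kappa\,\rho\big(\hat\gamma(t)-\hat A\big)\qquad\text{in }\HH.
\end{equation}

On the other hand,
\[
d\omega_B(\zeta)=\frac1\pi\im\frac{z-1}{z-t}=(1-t)\kappa,\qquad d\omega_C(\zeta)=-\frac1\pi\im\frac{z}{z-t}=t\kappa.
\]
So $d\omega(\zeta)=\kappa v$ with the constant vector $v=(-1,1-t,t)$. Since $u=F\circ\omega$ and $L(v)=\hat\gamma(t)-\hat A$, dividing \eqref{eq:key} by $\kappa$ gives
\begin{equation}\label{eq:dF}
\rho(dF(v))\le\rho(L(v))\qquad\text{at every interior point of }\Sigma.
\end{equation}

\medskip\noindent\emph{Step 4: proof of (b) and (a).}
The function $X\mapsto\rho(-X)$ is also a gauge, so \eqref{eq:dF} holds for all real multiples of $(-1,1-t,t)$. It also holds for their cyclic permutations. If three nonzero numbers have sum zero, then one of them differs in sign from the other two. Hence the vectors obtained so far include every tangent vector of $\Sigma$ with no zero entry. By continuity, \eqref{eq:dF} holds for all tangent vectors $v$.

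For interior points $w,w'$, apply Lemma~\ref{lem:dist}(i) to the image under $F$ of the segment from $w$ to $w'$. This gives
\[
d_\rho\big(F(w),F(w')\big)\le\rho\big(L(w')-L(w)\big).
\]
The inequality extends to $\Sigma$ by continuity, which proves (b).

Finally, (b) at two vertices gives $\vd(P,Q)\prec[\hat Q-\hat P]$, and (c) at $t=0$ gives the opposite relation. This proves (a).
\end{proof}

\section{Applications}

\subsection{Rearrangement in Euclidean Jordan Algebras}\label{sec:jordan}

Let $V$ be a Euclidean Jordan algebra of rank $r$, with unit $\mathbf 1$, trace $\tr$ and open cone of squares $\Omega$. The quadratic representation is $U_ca=2c\circ(c\circ a)-c^2\circ a$. For $V=\Sym_n$, it is $U_CA=CAC$.

We recall the geometry of $\Omega$ from \cite[Chapter III]{FK} and \cite{LL}. With the metric $\tr(x\circ U_c^{-1}y)$ at $c$, the cone is a simply connected symmetric space of nonpositive curvature. Its geodesics through $\mathbf 1$ are the curves $t\mapsto c^t$. The map $U_{c^{1/2}}$ is an isometry whose differential at $\mathbf 1$ is the parallel transport from $\mathbf 1$ to $c$. The curvature operators at $\mathbf 1$ are derivations of $V$, so $K$ consists of automorphisms. In particular,
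\[
\vd(c,a)=[\log U_{c^{-1/2}}a].
\]

The following corollary allows the exceptional algebra of $3\times3$ octonionic Hermitian matrices. For $V=\Sym_n$, it gives \eqref{eq:sandwich}.

\begin{coro}\label{cor:jordan}
Let $a,b\in\Omega$. There exist $x,y\in V$, images of $\log a$ and $\log b$ under automorphisms of $V$, such that every $f:\RR_{++}\to\RR$ with $f\circ\exp$ convex satisfies
\begin{align*}
\tr f\big(U_{b^{t/2}}a^s\big)&\le\tr f\big(\exp(sx+ty)\big)&&\text{for all }s,t\in[0,1],\\
\tr f\big(U_{b^{t/2}}a^s\big)&\ge\tr f\big(\exp(sx+ty)\big)&&\text{for all }s,t\ge1.
\end{align*}
Moreover,
\begin{equation}\label{eq:jordan}
\sum_{i=1}^rf\big(\lambda_i(a)\lambda_{r-i+1}(b)\big)\le\tr f\big(U_{b^{1/2}}a\big)\le\sum_{i=1}^rf\big(\lambda_i(a)\lambda_i(b)\big).
\end{equation}
\end{coro}

\begin{proof}
Apply Theorem~\ref{thm:general} to the vertices $\mathbf 1,a,b^{-1}$, and translate the flat triangle so that its vertices are $0,x,-y$. By (a), we have $[x]=[\log a]$ and $[y]=[\log b]$. The function $\phi=\tr f(\exp(\cdot))$ is invariant, and it is convex because $f\circ\exp$ is \cite{Bae}. Also,
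\[
d_\phi(b^{-t},a^s)=\tr f\big(U_{b^{t/2}}a^s\big).
\]
The first inequality is therefore a case of (b).

Next, let $s\ge t\ge1$, and let $\rho$ be a gauge. By Lemma~\ref{lem:dist}(ii), the function $\tau\mapsto d_\rho(b^{-\tau t},a^{\tau s})$ is convex, and it vanishes at $0$. Together with (c), this gives
\[
\rho(sx+ty)=t\,\rho\big(\tfrac st x+y\big)\le t\,d_\rho(b^{-1},a^{s/t})\le d_\rho(b^{-t},a^s).
\]
Hence $[sx+ty]\prec\vd(b^{-t},a^s)$, which implies the second inequality. The case $t\ge s\ge1$ is the same, with the side from $\mathbf 1$ to $b^{-1}$ prolonged instead.

At $s=t=1$, we obtain $\tr f(U_{b^{1/2}}a)=\phi(x+y)$. Lidskii's inequality $\lambda(x')-\lambda(y')\prec\lambda(x'-y')$ holds for the eigenvalues associated with any hyperbolic polynomial \cite{Gur}, in particular for the determinant of $V$. Applying it to the pairs $(x,-y)$ and $(x+y,x)$, we get
\[
\lambda(x)-\lambda(-y)\prec\lambda(x+y)\prec\lambda(x)+\lambda(y).
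\]
Convexity of $f\circ\exp$ now gives \eqref{eq:jordan}.
\end{proof}

Inequality \eqref{eq:jordan} is the extension asked for in \cite{Yue}. It uses only part (a), so it can also be deduced from \cite{KLM}. The two-parameter inequalities use (b) and (c).

\subsection{Affine-Invariant Distances on $\PP_n$}\label{sec:dq}

By Theorem~\ref{thm:main}, one flat triangle bounds the chords for every convex function of $\vd$. This includes all the distances $d_q$ with $1\le q\le\infty$, Stein's loss, and the Alpha-Beta log-determinant divergences \cite{CCA} with $\alpha\beta>0$. For $d_q$ with $q<\infty$, the comparison triangle can even be taken in a commutative space.

\begin{coro}\label{cor:Lq}
Let $1\le q<\infty$ and $A,B,C\in\PP_n$. There exist real functions $a,b,c$ in some space $L_q(\mu)$ such that
\begin{align*}
d_q(A\#_sB,A\#_tC)&\le\|s(b-a)-t(c-a)\|_q&&\text{for all }s,t\in[0,1],\\
d_q(A,B\#_tC)&\ge\|(1-t)b+tc-a\|_q&&\text{for all }t\in\RR\setminus(0,1),
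\end{align*}
and likewise for every simultaneous permutation of $(A,B,C)$ and $(a,b,c)$. The two triangles have the same side lengths.
\end{coro}

\begin{proof}
Hein\"avaara \cite[Theorem 1.4 and Corollary 1.5]{Hei} proved that the real span of two Hermitian matrices, with the Schatten-$q$ norm, is linearly isometric to a subspace of a real space $L_q(\mu)$. Let $b$ and $c$ be the images of $\hat B-\hat A$ and $\hat C-\hat A$, and put $a=0$. The assertions follow from Theorem~\ref{thm:main}, since the Schatten-$q$ norm is monotone under majorization.
\end{proof}

This yields a transfer principle. Consider an inequality of the form
\[
\sum_{k=1}^N c_k\,d_q^q(P_k,Q_k)\le\beta_1d_q^q(B,C)+\beta_2d_q^q(C,A)+\beta_3d_q^q(A,B),
\]
where $c_k\ge0$, the $\beta_j$ are real, and $P_k,Q_k$ divide prescribed sides of the triangle in prescribed ratios. If it holds for all triples in $\PP_1$, then it holds for all triples in every $\PP_n$. Indeed, in logarithmic coordinates the case $n=1$ is an inequality for three real numbers. We apply it pointwise to $a,b,c$, integrate, and use Corollary~\ref{cor:Lq}. Thus commuting matrices are extremal for all such inequalities.

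The following example controls three chords at once.

\begin{coro}
For all $A,B,C\in\PP_n$ and $t\in[0,1]$,
\[
\sum_{\mathrm{cyc}}d_4^4(A,B\#_tC)\le(1-t+t^2)^2\sum_{\mathrm{cyc}}d_4^4(A,B),
\]
where the sums run over the cyclic permutations of $(A,B,C)$. The inequality reverses for $t\in\RR\setminus(0,1)$. Equality holds for every $t$ when $A,B,C$ commute.
\end{coro}

\begin{proof}
Three real numbers with sum zero satisfy $x_1^4+x_2^4+x_3^4=\frac12(x_1^2+x_2^2+x_3^2)^2$. For real $a,b,c$, direct expansion gives
\[
\sum_{\mathrm{cyc}}\big((1-t)b+tc-a\big)^2=(1-t+t^2)\sum_{\mathrm{cyc}}(a-b)^2.
\]
On each side, the three numbers being squared have sum zero. Therefore
\[
\sum_{\mathrm{cyc}}\big((1-t)b+tc-a\big)^4=(1-t+t^2)^2\sum_{\mathrm{cyc}}(a-b)^4.
\]
Integrating this identity and applying Corollary~\ref{cor:Lq} with $q=4$ proves both inequalities. For commuting matrices, apply the identity to the logarithms of the joint eigenvalues.
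\end{proof}

\section{Conclusion}

The matrix rearrangement inequality and the Thompson--Klyachko theorem describe the side lengths of triangles in $\PP_n$. We have shown that a suitably chosen flat triangle with the same sides also controls every chord, in the order of majorization, and that this holds in all simply connected symmetric spaces of nonpositive curvature.

Our proof is specific to triangles, because a holomorphic vector field with a single boundary pole can be made to vanish at three marked points but not at more. For the Riemannian distance, Reshetnyak \cite{Res} extended the comparison to all closed polygons. We do not know whether every geodesic polygon in $\PP_n$ has a counterpart in $\Sym_n$ with the same vector-valued sides whose diagonals all majorize the original ones.

\end{document}
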